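\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{On Capacity-Achieving Linear Codes with Exponentially Many
Automorphisms for Symmetric Binary-Input Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two symmetries of a binary linear code divide the received vectors into
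equivalence classes: the action of a codeword, and a permutation of the
coordinates that preserves the code. We study how much the second can
contribute when the code achieves capacity under maximum-likelihood decoding.
Fix a symmetric binary-input memoryless channel with a finite output alphabet
and capacity strictly between $0$ and $1$. We prove that there are
capacity-achieving linear codes of length $N$ with $2^{\Omega(N)}$
automorphisms, and that these reduce the number of classes by a factor
$2^{\Omega(N)}$. The main tool is a multiplication property for
capacity-achieving binary codes. We also prove a converse for every
capacity-achieving sequence of linear codes. Once $o(N)$ coordinates are set
aside, the automorphism group has a subgroup of index $2^{o(N)}$ that acts by
automorphisms of binary trees, which is the symmetry found in Ar{\i}kan's
transform. Hence at least $2^{(\sigma-o(1))N}$ classes remain, for an explicit
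$\sigma>0$ that depends only on the channel.
\end{abstract}

\section{Introduction}

In Ar{\i}kan's analysis of polar codes \cite{arikan}, the transition
probability of a split channel is a sum of likelihoods over a linear code,
namely the span of the last rows of the generator matrix. On a symmetric
binary-input discrete memoryless channel (B-DMC), this sum is unchanged when a
codeword acts on the received vector. For an $[N,K]$ code on the binary
symmetric channel (BSC), this leaves $2^{N-K}$ classes of received vectors.
Wang and Li \cite{wangli} also used the permutations that preserve the code.
For certain split channels of the BSC they obtained only $2^{O(\sqrt N)}$
classes. Jiao, Cheng, Tang and Xu \cite{jiao} later bounded the merged output
alphabet of every split channel.

The row spaces behind these savings are poor codes: the one of dimension $K$
has minimum distance below $2N/K$. This raises the question of whether a
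capacity-achieving code can have enough automorphisms to lower the exponent of
the number of classes. Reed--Muller codes achieve capacity
\cite{kudekar,reeves,abbe}, but their affine group has order only
$2^{O(\log^2N)}$. Automorphisms of polar codes have been studied for use in
decoding \cite{geiselhart}. The affine ones are strongly restricted
\cite{ivanov}, although non-affine ones occur \cite{ma}. We know of no earlier
capacity-achieving linear codes for which automorphisms give an exponential
saving.

In this paper we show that an exponential saving is possible at capacity, and
that exponentially many classes must remain. Let $W$ be a symmetric B-DMC with
a finite output alphabet and $0<I(W)<1$. Theorems \ref{thm:main} and
\ref{thm:upper} give linear codes with $2^{\Omega(N)}$ automorphisms that
divide the number of classes by $2^{\Omega(N)}$. These codes achieve capacity,
with the optimal second-order term. Theorem \ref{thm:structure} shows that the
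symmetry of any capacity-achieving linear code is, up to $o(N)$ coordinates and
an index $2^{o(N)}$, of the kind found in the polar transform. Theorem
\ref{thm:lower} turns this into an explicit exponential lower bound on the
number of classes. Decoding is by maximum likelihood throughout. The classes
we count are those produced by the two symmetries, so the lower bound does not
exclude accidental equalities between transition probabilities.

The construction needs binary codes with $D*V\subseteq U$, where $*$ is the
coordinatewise product, $D$ is asymptotically good, and $V$ and $U$ perform
well at prescribed rates that may be close to each other (Theorem
\ref{thm:mult}). The closest earlier result we know is Randriambololona's
construction of good binary codes with good squares \cite{randriam}, which
concerns minimum distance and has very low rate. Like that work, we start from
algebraic-geometry codes. We then take tensor powers; see \cite{psz} for recent
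work on tensor codes under random erasures. We also use error location
\cite{pellikaan}, in the form applied to random errors in \cite{asw,ssv},
independent random inner maps \cite{thommesen}, and channel resolvability
\cite{hanverdu}. The group theory in the converse follows the scheme of Kempe,
Pyber and Shalev \cite{kps}, who bound the order of a permutation group in
terms of its minimal degree. That large alternating composition factors are
what permit few orbits on subsets is due to Babai and Pyber \cite{babai}.

We write $[N]=\{1,\dots,N\}$ and take logarithms to base $2$. For a linear code
$C$ and a set $S$ of coordinates, $C_S$ is the subcode supported in $S$, and
$\rk_C(S)$ is the dimension of the projection of $C$ on $S$. The code $A*B$ is
the span of the products $a*b$, and $B^{*j}$ is the $j$-fold product. Total
variation distance is denoted by $\|\cdot\|$.

Section \ref{sec:background} fixes the definitions. Section
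\ref{sec:construction} constructs the codes, and Section \ref{sec:structure}
characterizes the symmetry that capacity permits. The classes are counted in
Section \ref{sec:count}, with a numerical example in Section
\ref{sec:numerical}. Section \ref{sec:conclusion} concludes. A lemma on
permutation groups is proved in the Appendix.

\section{Symmetry of Linear Codes}\label{sec:background}

A symmetric B-DMC $W$ has a finite output alphabet $\cY$ and an involution
$y\mapsto1\cdot y$ with $W(1\cdot y|0)=W(y|1)$. Put $0\cdot y=y$, and let
binary vectors act on $\cY^N$ coordinatewise. For a linear code
$C\subseteq\F_2^N$, let $\Aut(C)$ be the group of coordinate permutations that
preserve $C$. Two received vectors $y,y'$ are \emph{equivalent} if
\[
 y'=c\cdot(gy)\quad\text{for some } c\in C,\ g\in\Aut(C).
\]
These are the symmetries in Theorems 1 and 2 of \cite{wangli}. Equivalent
vectors have the same value of $\sum_{c\in C}W^N(y|c)$. Let $M(C)$ be the number
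of equivalence classes, and let $M_0(C)$ be the number of orbits of $C$ alone.
On the BSC, $M_0(C)=2^{N-\dim C}$.

Let $P_e(C,W)$ be the probability, when $0$ is sent, that some nonzero codeword
is at least as likely as $0$. It lies between the optimal average block error
probability and twice that probability. A sequence of codes of lengths
$N\to\infty$ \emph{achieves capacity} if $\dim C/N\to I(W)$ and
$P_e(C,W)\to0$.

For any length, $Q$ denotes the output law under uniform input, and $P_C$
denotes the output law under a uniform codeword of $C$. Put
\[
 \Delta(C,W)=\|P_C-Q\|,\qquad \imath(x;y)=\log\frac{W^N(y|x)}{Q(y)}.
\]
Let $\imath_N=\imath(0;Y)$ with $Y\sim W^N(\cdot|0)$. This is a sum of $N$
independent terms of mean $I(W)$. If $0<I(W)<1$, their variance $\mathsf v$ is
positive.

Let $\cT_n$ be the automorphism group of the complete rooted binary tree of
depth $n$, acting on its $N=2^n$ leaves. It has order $2^{N-1}$. This is the
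symmetry common to all split channels of the polar transform. Indeed, a span of
last rows of
$\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$ has the
form $\{(u,u):u\in C'\}$ or $\{(u+v,u):v\in C',\,u\in\F_2^{N/2}\}$, where $C'$
is such a span of half the length. Both forms are preserved by exchanging
coordinates $j$ and $j+N/2$, and by applying one automorphism of $C'$ to both
halves. By induction they are preserved by a copy of $\cT_n$. For general $N$,
a Sylow $2$-subgroup of the symmetric group is a product of groups $\cT_n$ on
disjoint sets, one for each term $2^n$ in the binary expansion of $N$.

\section{Construction of Codes with Many Automorphisms}\label{sec:construction}

A binary word $d$ acts on pairs $(x,x')$ by exchanging $x_j$ and $x'_j$ whenever
$d_j=1$. This adds $(d*v,d*v)$ to the pair, where $v=x+x'$. So if
$D*V\subseteq U$, then $D$ preserves \emph{every} linear code lying between
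$\{(u,u):u\in U\}$ and $\{(x,x'):x+x'\in V\}$. We shall choose $D,V,U$ so that a
random code in this interval achieves capacity.

\subsection{The Outer Codes}

Let $q=2^{20}$. A code $\cA\subseteq\F_q^{\cP}$ \emph{separates} a set
$E\subseteq\cP$ if, for every $x\in\cP$, some $f\in\cA$ vanishes on
$E\setminus\{x\}$ and not at $x$. Subsets of separated sets are separated. A
random set is \emph{$\eta$-sparse} if it contains points independently, each
with probability at most $\eta$.

\begin{lemma}\label{lem:outer}
For every $\gamma>0$ there are $\delta,\eta,\alpha_0>0$ and a sequence of sets
$\cP$, whose sizes $n$ increase with bounded consecutive ratios, with the
following property. Each $\cP$ carries a binary linear code $\cD$ and
$\F_q$-linear codes $\cA\ni\mathbf 1$, $\cV=\cA*\cA$ and $\cU$ such that:
\begin{enumerate}
\item[(a)] $\cD*\cV\subseteq\cU$;
\item[(b)] $\dim\cD\ge\delta n$, and $\cD$ and $\cU$ have minimum distance at
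least $\delta n$;
\item[(c)] $\dim\cU_S\le\gamma|S|$ for every $S\subseteq\cP$;
\item[(d)] $\cA$ separates an $\eta$-sparse set with probability at least
$1-2^{-n^{\alpha_0}}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For each $t=1024^j$, the Garcia--Stichtenoth tower \cite{gs} contains a function
field over $\F_q$ of genus less than $t$ with more than $m=1023t$ rational
places. Fix one such place $P_\infty$. Let $B$ be the code obtained by
evaluating the Riemann--Roch space of $3tP_\infty$ at $m$ other rational places.
Then $\mathbf1\in B$ and $\dim B^{*5}\le15t+1\le16t$. By Riemann--Roch, $B$
projects onto any $t$ coordinates, so $B^\perp$ has distance greater than $t$.
Let $D_1$ consist of the binary words orthogonal to $B^{*5}$. Each equation over
$\F_q$ gives $20$ binary equations, so
\[
 \dim D_1\ge m-320t\ge m/2,\qquad D_1*B^{*4}\subseteq B^\perp .
\]

The code $B^\perp$ has high rate, and we lower it by taking tensor powers. Put
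$\beta=t/m=1/1023$, and choose $k\ge1$ with $2(1-\beta)^k\le\gamma$. On
$\cP_0=[m]^k$ define
\[
 \cB=B^{\otimes k},\qquad \cA_0=\cB*\cB,\qquad
 \cD_0=D_1^{\otimes k},\qquad \cU_0=(B^\perp)^{\otimes k}.
\]
Checking on pure tensors gives $\cD_0*\cA_0*\cA_0\subseteq\cU_0$. In particular
$\cD_0\subseteq\cU_0$, and both have distance at least $t^k$. A word of $\cU_0$
is determined by its values on any product of $k$ sets of size $m-t$. The code
$\cB$ projects onto any product of $k$ sets of size $t$. Averaging over
uniformly random products gives
\begin{equation}\label{eq:density}
 \dim(\cU_0)_S\le(1-\beta)^k|S|,\qquad \rk_{\cB}(S)\ge\beta^k|S|
 \qquad(S\subseteq\cP_0).
\end{equation}

Let $E\subseteq\cP_0$ contain each point independently with probability
$\eta=\beta^{2k}/4$. Let $\cl(E)$ be the common zero set of the words of $\cB$
that vanish on $E$. Since $\rk_\cB(\cl(E))\le|E|$, inequality
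\eqref{eq:density} gives $\E|\cl(E)|\le t^k/4$. Hence the set
\[
 Z=\{x:\Pr[x\in\cl(E\setminus\{x\})]>1/2\}
\]
has at most $t^k/2$ points. Let $\cP=\cP_0\setminus Z$, and let $\cD,\cA,\cU$ be
the projections of $\cD_0,\cA_0,\cU_0$ on $\cP$. Then $m^k/2\le n\le m^k$,
property (a) holds, and (b) holds with $\delta=\beta^k/2$. If $\cU_S\ne0$, then
$|S|\ge t^k/2\ge|Z|$. Applying \eqref{eq:density} to $S\cup Z$ proves (c).

For (d), fix $x\in\cP$. For $i\in[k]$ and $a\ne x_i$, let the \emph{cell}
$(i,a)$ consist of the points whose first $i-1$ coordinates agree with $x$ and
whose $i$th coordinate is $a$. Fewer than $km$ cells partition
$\cP_0\setminus\{x\}$, and their intersections with $E$ are independent. In a
product of $s$ probability spaces, the Hamming distance from an event of
probability at least $1/2$ is $t$ or more with probability at most
$2e^{-t^2/s}$. This follows from the bounded differences inequality
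\cite{mcdiarmid}. Thus, except with probability $2e^{-\beta^2m/k}$, the set
$E\setminus\{x\}$ agrees outside at most $t-1$ cells with a set $E'$ for which
$x\notin\cl(E')$.

Choose $f\in\cB$ vanishing on $E'$ and not at $x$. For each $i$, choose
$b_i\in B$ with $b_i(x_i)=1$ and with $b_i(a)=0$ for every exceptional cell
$(i,a)$. This imposes at most $t$ conditions on $b_i$. The word
$f*(b_1\otimes\dots\otimes b_k)\in\cA_0$ vanishes on $E\setminus\{x\}$ and not at
$x$. Any $\eta$-sparse subset of $\cP$ can be coupled to lie in $E$. A union
bound over $x$ now gives (d) with $\alpha_0=1/(2k)$, once finitely many $t$ are
discarded.
\end{IEEEproof}

Separation allows $\cV^\perp$ to correct errors as well as erasures.

\begin{lemma}\label{lem:locate}
If $\cA$ separates $E$, then $\cV$ projects onto $\F_q^E$. Each coset of
$\cV^\perp$ contains at most one vector whose support is separated by $\cA$.
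\end{lemma}

\begin{IEEEproof}
Already $\cA\subseteq\cV$ projects onto $\F_q^E$. Let $e$ have separated support
$E$. The bilinear form $(f,g)\mapsto\sum_xe(x)f(x)g(x)$ on $\cA$ depends only on
the coset of $e$. Its radical consists of the words of $\cA$ that vanish on $E$,
and their common zero set is $E$. So the coset determines $E$. By the first
statement it then determines $e$.
\end{IEEEproof}

\subsection{The Multiplication Property}

We need a standard second-moment estimate.

\begin{lemma}\label{lem:fourier}
Let a channel $\widetilde W$ have as input alphabet a binary vector space $F$,
which acts on the outputs so that
$\widetilde W(b\cdot y|b+b')=\widetilde W(y|b')$. For a uniform input $X$ and a
character $\chi$ of $F$, put $f_\chi(y)=\E[\chi(X)|Y=y]$ and
$\lambda(\chi)=\E f_\chi(Y)^2\le1$. Then, for every subspace $C$ of $F$,
\[
 \sum_\chi\lambda(\chi)\le\sum_y\max_b\widetilde W(y|b),\qquad
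 \|P_C-P_F\|^2\le\sum_{\chi\ne1,\ \chi|_C=1}\lambda(\chi).
\]
For a product of such channels, $\lambda$ is multiplicative.
\end{lemma}

\begin{IEEEproof}
Parseval's identity for the posterior law gives
$\sum_\chi f_\chi(y)^2\le\max_b\widetilde W(y|b)/P_F(y)$, and hence the first
inequality. Fourier inversion gives $P_C/P_F=\sum_{\chi|_C=1}f_\chi$. The
$f_\chi$ are orthogonal under $P_F$, because $P_F$ is invariant and
$f_\chi(b\cdot y)=\chi(b)f_\chi(y)$. The second inequality follows by
Cauchy--Schwarz. Multiplicativity follows from independence.
\end{IEEEproof}

\begin{theorem}\label{thm:mult}
Let $W_1,W_2$ be symmetric B-DMCs with $I(W_1)<I(W_2)$. There are $c,\alpha>0$
and an increasing sequence of lengths $N'$, with bounded consecutive ratios, for
which there are binary linear codes $D,V,U$ with
\[
 D*V\subseteq U,\qquad \Delta(V,W_1)+P_e(U,W_2)\le2^{-(N')^\alpha}.
\]
The dimension and the minimum distance of $D$ are at least $cN'$. Moreover,
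$\dim V\ge I(W_1)N'$ and $\dim U\le(I(W_2)-c)N'$.
\end{theorem}

\begin{IEEEproof}
Choose $\gamma>0$ and a rational $\rho$ with
$I(W_1)+3\gamma\le\rho\le I(W_2)-3\gamma$, and apply Lemma \ref{lem:outer}. Let
$L=L_1+L_2$ with $L_2=\rho L$, and put $\ell=20L$ and $N'=\ell n$. The integer
$L$ will be large but independent of $n$. We split each symbol of $\F_q^L$ into
a \emph{first part} in $\F_q^{L_1}$ and a \emph{second part} in $\F_q^{L_2}$.

For $x\in\cP$, let $\phi_x:\F_q^L\to\F_2^\ell$ be independent uniformly random
$\F_2$-linear bijections, and let $\phi$ apply them position by position. Define
\[
 V=\phi\bigl(\cV^{L_1}\oplus(\cU^\perp)^{L_2}\bigr),\qquad
 U=\phi\bigl(\cU^{L_1}\oplus(\cV^\perp)^{L_2}\bigr),
\]
where the powers are Cartesian. Let $D$ be $\cD$ with each bit repeated $\ell$
times. Property (a) implies $\cD*\cU^\perp\subseteq\cV^\perp$, and multiplication
by $0$ or $1$ commutes with $\phi_x$. Hence $D*V\subseteq U$. Property (c) gives
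$\dim V\ge(\rho-\gamma)N'$ and $\dim U\le(\rho+\gamma)N'$, and (b) gives the
claims about $D$.

Put $\pi=2^{2-2\gamma\ell}$. For $u\in\cU^j$ with $j\le L$, let $|u|$ be the
number of $x$ with $u_x\ne0$. By (b) and (c), if $\ell\ge10/(\gamma\delta)$, then
\begin{equation}\label{eq:union}
 \sum_{0\ne u\in\cU^j}\pi^{|u|-\delta n/4}
 \le\sum_{|S|\ge\delta n}2^{\gamma\ell|S|}\pi^{3|S|/4}
 \le2^{3n-\gamma\ell\delta n/2}\le4^{-n}.
\end{equation}
We now bound $P_e(U,W_2)$ and $\Delta(V,W_1)$ on average over $\phi$.

\emph{Decoding $U$ on $W_2$.}
From the output $Y_x$ of block $x$, form the list of all $a\in\F_q^L$ with
$\imath(\phi_xa;Y_x)\ge(\rho+2\gamma)\ell$. By the law of large numbers, the true
symbol $a_x$ is missing with a probability $\epsilon_\ell$ that tends to $0$ as
$\ell\to\infty$. At most $2^{(1-\rho-2\gamma)\ell}$ binary words pass the test.
For $a\ne a_x$, the vector $\phi_x(a-a_x)$ is uniform among the nonzero vectors
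and is independent of the noise $(\phi_xa_x)\cdot Y_x$. So $a$ is listed with
probability at most $2^{1-(\rho+2\gamma)\ell}$. Consequently, the probability
that some false symbol with a prescribed first part is listed is at most $\pi$.
Different blocks are independent.

The decoder first looks for a word $u\in\cU^{L_1}$ such that $u_x$ is the first
part of a listed symbol at all but at most $\delta n/4$ positions. If
$\epsilon_\ell\le\delta/8$, the true word passes except with probability
$2^{-\Omega(n)}$. A word at distance $w$ from it passes with probability at most
$2^n\pi^{w-\delta n/4}$. By \eqref{eq:union}, some false word passes with
probability at most $2^{-n}$.

Next, in each block the decoder takes a listed symbol with the decoded first
part, guessing if there is none. Consider the blocks in which the listed symbols
with the true first part are not exactly $\{a_x\}$. They form an $\eta$-sparse
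set once $\epsilon_\ell+\pi\le\eta$. If this set is separated, Lemma
\ref{lem:locate} corrects all $L_2$ words of $\cV^\perp$. Thus
$\E P_e(U,W_2)=O(2^{-n^{\alpha_0}})$.

\emph{The output law of $V$ on $W_1$.}
Call a block with input $z\in\F_2^\ell$ \emph{atypical} if
$\imath(z;Y_x)>(\rho-2\gamma)\ell$. This has a probability $\epsilon'_\ell\to0$
that does not depend on $z$. Let $\widetilde W$ be $W_1^\ell$ conditioned on the
block being typical. For large $\ell$ we have
$\widetilde W(y|z)\le2^{1+(\rho-2\gamma)\ell}Q(y)$. So for $\widetilde W$, and for
its restriction to any subspace of inputs, Lemma \ref{lem:fourier} gives
\begin{equation}\label{eq:lambda}
 \sum_\chi\lambda(\chi)\le2^{1+(\rho-2\gamma)\ell}.
\end{equation}

Let $V'\supseteq V$ be the code in which the second parts are unrestricted. To
compare $P_V$ with $P_{V'}$, condition on the first parts. By symmetry we may
take them to be zero. Condition also on the set $E$ of atypical blocks, which is
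independent of the input and of $\phi$. Make the blocks in $E$ noiseless, which
can only increase the distance.

In a block outside $E$, the second part passes through $\phi_x$ and then
$\widetilde W$. All its $2^{\rho\ell}-1$ nontrivial characters have the same
expected value of $\lambda$, which is at most $\pi$ by \eqref{eq:lambda}. Under
the trace pairing, the characters trivial on $(\cU^\perp)^{L_2}$ are indexed by
$\cU^{L_2}$. If $|E|\le\delta n/4$, Lemma \ref{lem:fourier} and
\eqref{eq:union} therefore bound the expected squared distance by $4^{-n}$. For
$\epsilon'_\ell\le\delta/8$ we obtain $\E\|P_V-P_{V'}\|\le2^{-\Omega(n)}$.

It remains to compare $P_{V'}$ with $Q$. Let
$\tau_x=\Delta(\phi_x(0\oplus\F_q^{L_2}),W_1)$. A fixed nontrivial character of
$\F_2^\ell$ is trivial on this random subspace with probability at most
$2^{-\rho\ell}$. By Lemma \ref{lem:fourier} and \eqref{eq:lambda},
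\[
 \E\tau_x\le\epsilon'_\ell+\sqrt\pi\le\eta/q
\]
for large $\ell$. When the second part is uniform, each value of the first part
gives an output law at distance $\tau_x$ from $Q$.

Replace the $L_1$ independent words of $\cV$ by uniform vectors, one at a time.
At each step, condition on the other $L_1-1$ words. The symbol being replaced at
$x$ selects one of $q$ output laws, whose pointwise minimum has mass at least
$1-q\tau_x$. The output can therefore be simulated from an erasure channel that
reveals this symbol with probability $\min\{1,q\tau_x\}$. If the revealed set is
separated, the revealed symbols are uniform both before and after the
replacement, by Lemma \ref{lem:locate}. Averaged over $\phi$, the revealed set is
$\eta$-sparse. Hence $\E\|P_{V'}-Q\|\le L_12^{-n^{\alpha_0}}$.

Fix $L$ satisfying all the conditions above. Some $\phi$ then has
$\Delta(V,W_1)+P_e(U,W_2)=O(2^{-n^{\alpha_0}})$. Taking $\alpha=\alpha_0/2$ and
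$n$ large completes the proof.
\end{IEEEproof}

\subsection{Achieving Capacity}

\begin{lemma}\label{lem:sandwich}
Let $C_0\subseteq C_1\subseteq\F_2^N$ be linear codes with
$\dim C_0\le K\le\dim C_1$. Some linear code $C$ of dimension $K$ with
$C_0\subseteq C\subseteq C_1$ satisfies
\[
 P_e(C,W)\le\E\min\{1,2^{K+1-\imath_N}\}+P_e(C_0,W)+2\Delta(C_1,W).
\]
\end{lemma}

\begin{IEEEproof}
Choose $C$ uniformly. The words of $C_0$ contribute at most $P_e(C_0,W)$. Each
word of $C_1\setminus C_0$ belongs to $C$ with probability at most $2^K/|C_1|$.
Given $y$, the expected number of words of $C\setminus C_0$ that are at least as
likely as $0$ is therefore at most $2^KP_{C_1}(y)/W^N(y|0)$. This is at most
$2^{K+1-\imath(0;y)}$ unless $P_{C_1}(y)>2Q(y)$. The latter event is invariant
under $C_1$. So its probability under $W^N(\cdot|0)$ equals its probability under
$P_{C_1}$, which is at most $2\Delta(C_1,W)$.
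\end{IEEEproof}

\begin{corollary}
Let $W_1,W_2$ be symmetric B-DMCs with $0<I(W_1)<I(W_2)$. There are binary linear
codes with $D*V\subseteq U$ such that $D$ is asymptotically good, $V$ achieves
the capacity of $W_1$, and $U$ achieves the capacity of $W_2$.
\end{corollary}

\begin{IEEEproof}
Start from Theorem \ref{thm:mult}. Apply Lemma \ref{lem:sandwich} to
$0\subseteq V$ on $W_1$ and to $U\subseteq\F_2^{N'}$ on $W_2$, with
$K=\lfloor I(W_j)N'-(N')^{2/3}\rfloor$. Shrinking $V$ and enlarging $U$ preserves
the inclusion.
\end{IEEEproof}

From now on, $W$ is a fixed symmetric B-DMC whose capacity $I=I(W)$ satisfies
$0<I<1$.

\begin{theorem}\label{thm:main}
There are $c,\alpha>0$, depending only on $W$, such that for all large $N$ and
all integers $K$ with $(I-c)N\le K\le IN$ there is a binary linear $[N,K]$ code
$C$ with the following properties.
\begin{enumerate}
\item $P_e(C,W)\le\E\min\{1,2^{K+1-\imath_N}\}+2^{-N^\alpha}$.
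\item $\Aut(C)$ contains an elementary abelian $2$-group $G$ of order at least
$2^{cN}$. Each nonidentity element of $G$ is a product of at least $cN$ disjoint
transpositions.
\end{enumerate}
In particular, $K=\lfloor IN-N^{2/3}\rfloor$ gives a capacity-achieving sequence.
\end{theorem}

\begin{IEEEproof}
Let $W_1$ send $(u+v,u)$ through two copies of $W$, where $v$ is the input and
$u$ is uniform. Let $W_2$ send $(u,u)$ on input $u$. Up to equivalence, these are
the two channels of one polarization step. Their capacities satisfy
$I_1+I_2=2I$ and $0<I_1<I_2<1$ \cite{arikan}. Apply Theorem \ref{thm:mult} with
the largest available $N'\le N/2$, so that $N'=\Omega(N)$. Put
\[
 C_0=\{(u,u,0):u\in U\},\qquad
 C_1=\{(x,x',z):x+x'\in V,\ z\in\F_2^{N-2N'}\}.
\]
Then $C_0\subseteq C_1$, $P_e(C_0,W)=P_e(U,W_2)$ and
$\Delta(C_1,W)=\Delta(V,W_1)$. Also
\[
 \dim C_0\le\tfrac{I_2}{2}N=\bigl(I-\tfrac{I_1}2\bigr)N,\qquad
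 \dim C_1\ge N-\tfrac{1-I_1}2N\ge IN.
\]
For small enough $c$ and $\alpha$, Lemma \ref{lem:sandwich} gives a code $C$
between $C_0$ and $C_1$ with the first property.

For $d\in D$, let $g_d$ exchange coordinates $j$ and $N'+j$ whenever $d_j=1$. It
changes a word $(x,x',z)\in C$ by $(d*v,d*v,0)$, where $v=x+x'\in V$. This
difference lies in $C_0\subseteq C$. Thus $G=\{g_d:d\in D\}$ has the second
property.
\end{IEEEproof}

By the central limit theorem, these codes attain any error probability
$\epsilon\in(0,1/2)$ with
$K=IN+\sqrt{\mathsf vN}\,\Phi^{-1}(\epsilon)-o(\sqrt N)$, where $\Phi$ is the
standard normal distribution function. No code has a better $\sqrt N$ term
\cite{ppv}.

\section{Characterization of the Symmetry}\label{sec:structure}

The group constructed above is a $2$-group. The next theorem shows that this is
essentially forced.

\begin{theorem}\label{thm:structure}
Let $C$ run through any sequence of binary linear codes that achieves the
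capacity of $W$. There are $\Aut(C)$-invariant sets $J\subseteq[N]$, with
$|J|=N-o(N)$, such that the group induced by $\Aut(C)$ on $J$ has a Sylow
$2$-subgroup of index $2^{o(N)}$.
\end{theorem}

The proof uses two lemmas about codes. Call a sequence \emph{balanced} if there
are numbers $\gamma_N\to0$ with $\rk_C(S)\ge(I-\gamma_N)|S|$ for all $S$.

\begin{lemma}\label{lem:balanced}
For a capacity-achieving sequence there are $\Aut(C)$-invariant sets $J$ of size
$N-o(N)$ such that the codes $C_J$, viewed on $J$, are balanced and achieve
capacity.
\end{lemma}

\begin{IEEEproof}
Let $X$ be uniform on $C$, with output $Y$. Fano's inequality gives
$I(X;Y)\ge(I-\epsilon)N$ for some positive $\epsilon=\epsilon_N\to0$. Since the
channel is memoryless, any disjoint sets $S_j$ satisfy
\begin{equation}\label{eq:deficit}
 \sum_j\bigl(I\,|S_j|-I(X_{S_j};Y_{S_j})\bigr)\le\epsilon N .
\end{equation}
In particular, $\rk_C(S)\ge I|S|-\epsilon N$ for all $S$.

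Put $\gamma=\sqrt\epsilon$. The function $(I-\gamma)|S|-\rk_C(S)$ is
supermodular, so the union $Z$ of its maximizers is a maximizer. The set $Z$ is
invariant under $\Aut(C)$. The maximum is nonnegative, so $|Z|\le\gamma N$. For
$J=[N]\setminus Z$ and $S\subseteq J$, maximality gives
\[
 \rk_{C_J}(S)=\rk_C(S\cup Z)-\rk_C(Z)\ge(I-\gamma)|S|.
\]
Finally, $\dim C_J=\dim C-o(N)$ and $P_e(C_J,W)\le P_e(C,W)$.
\end{IEEEproof}

The \emph{support} of a permutation is the set of points that it moves.

\begin{lemma}\label{lem:local}
There is a constant $A$, depending only on $W$, such that every balanced
capacity-achieving sequence has the following properties.
\begin{enumerate}
\item[(a)] For fixed $w$, any family of disjoint sets of size at most $w$, each
supporting a nonzero word of $C$ or of $C^\perp$, has $o(N)$ members.
\item[(b)] For each sufficiently large fixed prime $r$, and all large $N$, any
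family of automorphisms of order $r$ with disjoint supports has at most
$AN/(r^2\log N)$ members.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Since $I<1$, the event $W(Y|1)\ge W(Y|0)$ has a probability $p_0>0$ under
input $0$. A codeword of weight at most $w$ is thus at least as likely as $0$
with probability at least $p_0^w$. These events are independent for disjoint
supports, so only boundedly many of the sets support codewords.

If $S$ supports a nonzero dual word, then $X_S$ is not uniform. The rows of
$W^{|S|}$ are linearly independent because $I>0$, so the law of $Y_S$ is not $Q$.
The relative entropy of this law with respect to $Q$ equals $I|S|-I(X_S;Y_S)$. It
is bounded below by a positive constant, since there are finitely many codes of
length at most $w$. Now apply \eqref{eq:deficit}.

(b) The sphere-packing bound \cite{sgb} states that codes of length $n$ and rate
at least $R$ have error probability at least
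$2^{-n(E_{\rm sp}(R-o(1))+o(1))}$. Here
$E_{\rm sp}(R)=\sup_{s\ge0}(E_0(s)-sR)$, where Gallager's function $E_0$ is
concave with $E_0(0)=0$ and $E_0'(0)=I$. Since $\mathsf v>0$, we have
$E_0''(0)<0$, and so $E_{\rm sp}(I-\gamma)=O(\gamma^2)$. Hence there is
$A_0=A_0(W)>0$ such that, for large $r$, every linear code $C'$ of any length
$n\ge1$ and dimension at least $(I-2/r)n$ satisfies
\begin{equation}\label{eq:sp}
 P_e(C',W)\ge c_r2^{-A_0n/r^2},
\end{equation}
with $c_r>0$. For bounded $n$ this follows from $P_e(C',W)\ge p_0^n$.

Let $g\in\Aut(C)$ have order $r$ and support $S$. The kernel of $g-1$ on $\F_2^S$
has dimension $|S|/r$, and $(g-1)C\subseteq C_S$. So for large $N$,
\[
 \dim C_S\ge\rk_C(S)-|S|/r\ge(I-2/r)|S|.
\]
Suppose there are more than $4A_0N/(r^2\log N)$ disjoint supports of this kind.
At least half of them have size at most $r^2\log N/(2A_0)$. By \eqref{eq:sp},
each of the corresponding subcodes causes an error with probability at least
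$c_rN^{-1/2}$, independently of the others. Then $P_e(C,W)$ is close to $1$, a
contradiction. Take $A=4A_0$.
\end{IEEEproof}

We use three facts about finite groups.
\begin{itemize}
\item[(G1)] A primitive group of degree $m$ that does not contain the alternating
group has order less than $50m^{\sqrt m}$ \cite{maroti}. This bound relies on the
classification of finite simple groups.
\item[(G2)] If a subgroup of a direct product of nonabelian simple groups
projects onto every factor, then the factors can be partitioned so that the
subgroup is the direct product of one full diagonal subgroup for each part
(Scott's lemma \cite{scott}).
\item[(G3)] For $m\ge9$, a proper subgroup of $\Alt(m)$ of index less than
$\binom m2$ fixes a point \cite[Theorem 5.2A]{dm}. In particular, every proper
subgroup has index at least $m$.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem \ref{thm:structure}]
By Lemma \ref{lem:balanced}, it suffices to treat a balanced sequence and to show
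that the odd part of $|\Gamma|$ is $2^{o(N)}$ for every $\Gamma\le\Aut(C)$.

On each orbit of $\Gamma$, choose a maximal chain of invariant partitions, from
the singletons to the whole orbit. Call their parts \emph{nodes}. The nodes form
a forest under inclusion. The stabilizer of a nonsingleton node $u$ induces a
primitive group $\Pi_u$ on its $m_u$ children. Call $u$ \emph{heavy} if $\Pi_u$
contains $\Alt(m_u)$ and $m_u\ge|u|^{0.9}$, and \emph{light} otherwise.

Fix a large prime $r$, and then a large $s_0$ with
$s_0^{0.9}\ge\max\{r,100\}$. Put $s_{i+1}=s_i^{4/3}$. Let $\Gamma_i$ be the
subgroup that fixes setwise every child of every node larger than $s_i$. Its
orbits have size at most $s_i$, and $\Gamma_i=\Gamma$ when $s_i\ge N$. Say that a
node has \emph{scale} $i$ if its size lies in $(s_i,s_{i+1}]$. Let $\Gamma_i^+$
be the subgroup of $\Gamma_{i+1}$ that also fixes the children of all light nodes
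of scale $i$. Then $\Gamma_i\le\Gamma_i^+\le\Gamma_{i+1}$, and all these
subgroups are normal in $\Gamma$. We bound the three kinds of factors in this
chain.

\emph{The group $\Gamma_0$.}
Only primes up to $s_0$ divide $|\Gamma_0|$. Let $R$ be a Sylow subgroup for one
such odd prime. By Maschke's theorem, $\F_2^N$ is a semisimple $R$-module. Let
$\nu$ be the number of isomorphism types $\xi$ of its simple submodules. Each
type occurs in $\F_2^O$ for some $R$-orbit $O$, and $R$ acts faithfully, so
$|R|\le(\lfloor s_0\rfloor!)^\nu$.

Let $S_\xi$ be the union of the orbits $O$ for which $\xi$ occurs in $\F_2^O$.
Every submodule of type $\xi$ is supported in $S_\xi$. The dual type $\xi^*$
gives the same set, since each $\F_2^O$ is self-dual. Either $\xi$ occurs in $C$,
or it occurs in $\F_2^N/C$, in which case $\xi^*$ occurs in $C^\perp$. So every
$S_\xi$ supports a nonzero word of $C$ or $C^\perp$.

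Each coordinate lies in $S_\xi$ for at most $s_0$ types. If $\nu\ge\epsilon N$
for a fixed $\epsilon>0$, then half of the types have
$|S_\xi|\le2s_0/\epsilon$. A greedy choice finds $\Omega(N)$ disjoint sets among
these, contradicting Lemma \ref{lem:local}(a). Hence $\nu=o(N)$, and the odd part
of $|\Gamma_0|$ is $2^{o(N)}$.

\emph{Light nodes.}
The children of a heavy node of scale $i$ have size at most
$s_{i+1}^{0.1}\le s_i$. So the parent of a node of scale $i$, if it exists, is
light or is larger than $s_{i+1}$. We can therefore pass from $\Gamma_{i+1}$ to
$\Gamma_i^+$ by treating the light nodes of scale $i$ in decreasing order of
size. Each node $u$ is already fixed when its turn comes, and fixing its children
costs an index of at most $|\Pi_u|$.

By (G1) and the bound $|\Pi_u|\le m_u!$, a light node larger than $s_0$ has
$\log|\Pi_u|\le|u|^{0.95}$, provided $s_0$ is large. Sizes at least double from
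child to parent. Therefore
\[
 \sum_i\log[\Gamma_{i+1}:\Gamma_i^+]
 \le\sum_{x\in[N]}\ \sum_{u\ni x,\ |u|>s_0}|u|^{-0.05}\le30s_0^{-0.05}N .
\]

\emph{Heavy nodes.}
The group $\Gamma_i^+$ fixes each heavy node $u$ of scale $i$, and
$\Gamma_i^+/\Gamma_i$ embeds in the product of the corresponding groups $\Pi_u$.
Each projection is normal in $\Pi_u$, so it is trivial or contains $\Alt(m_u)$.
Let $H\le\Gamma_i^+$ consist of the elements all of whose projections are even.
It contains $\Gamma_i$ and the commutator subgroup of $\Gamma_i^+$, and its index
is a power of $2$. By (G2),
\[
 H/\Gamma_i\cong\prod_j\Alt(\Sigma_j)
\]
for some sets $\Sigma_j$ with $\mu\le|\Sigma_j|\le s_{i+1}$, where
$\mu=s_i^{0.9}$. The orbits of $H$ have size at most $s_{i+1}\le\mu^{3/2}$.

Put $b=\sum_j|\Sigma_j|$. By Lemma \ref{lem:group} in the Appendix, $H$ contains
at least $b/(2r)$ elements of order $r$ with disjoint supports. Lemma
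\ref{lem:local}(b) gives $b\le2AN/(r\log N)$. The odd part of
$[\Gamma_i^+:\Gamma_i]$ is at most $s_{i+1}^{\,b}$. Since
$\sum_{i:\,s_i<N}\log s_{i+1}\le\frac{16}3\log N$, the product of these odd parts
is at most $2^{11AN/r}$.

Altogether, the logarithm of the odd part of $|\Gamma|$ is at most
\[
 \bigl(o(1)+30s_0^{-0.05}+11A/r\bigr)N.
\]
Both $r$ and $s_0$ can be taken arbitrarily large, which proves the theorem.
\end{IEEEproof}

\section{Evaluation of the Number of Equivalence Classes}\label{sec:count}

\subsection{An Exponential Saving}

A large group need not give an exponential saving. For example, appending
$N/\sqrt{\log N}$ zero coordinates to a code creates superexponentially many
automorphisms, but these merge classes only by a factor $2^{o(N)}$. The groups of
Section \ref{sec:construction} do give such a saving.

\begin{theorem}\label{thm:upper}
There is $c'>0$, depending only on $W$, such that the codes of Theorem
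\ref{thm:main} satisfy $M(C)\le2^{-c'N}M_0(C)$ for all large $N$.
\end{theorem}

\begin{IEEEproof}
The group $G$ permutes the $M_0(C)$ orbits of $C$, and $|G|\ge2^{cN}$. By
Burnside's lemma, it suffices to show that each $g\ne1$ in $G$ fixes at most a
fraction $2^{-\Omega(N)}$ of them. Let $g$ consist of $w\ge cN$ transpositions.

Suppose first that there are at least two sets of the form $\{y,1\cdot y\}$ in
$\cY$. The \emph{pattern} of a received vector records this set at each
coordinate, and it is constant on each orbit of $C$. A pattern belongs to exactly
$2^{|S|-\rk_C(S)}$ orbits, where $S$ is the set of its two-element entries.
Changing one entry changes this number by a factor of at most $2$. So for a
uniformly random orbit, an entry takes any prescribed value with probability at
most $2/3$, given all the other entries. The pattern is therefore fixed by $g$
with probability at most $(2/3)^w$.

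Otherwise $W$ is a BSC. Then $g$ fixes $y+C$ exactly when $(g-1)y\in C$. For
uniform $y$, the vector $(g-1)y$ is uniform on the $w$-dimensional space $F_g$ of
words that are constant on each transposed pair and zero elsewhere. The subcode
$C\cap F_g$ is a code of length $w$ for the channel $W_2$ in the proof of Theorem
\ref{thm:main}. Its error probability is at most $P_e(C,W)\le1/2+o(1)$, because
$K\le IN$. The strong converse to the coding theorem gives
$\dim(C\cap F_g)\le(I_2+o(1))w$. The fraction fixed is thus at most
$2^{-(1-I_2-o(1))w}$, and $I_2<1$.
\end{IEEEproof}

\subsection{An Exponential Lower Bound}

Send $2^n$ zeros through $W$, and consider the $\cT_n$-orbit of the output. Let
$h_n$ be the entropy of this orbit, and let $\kappa_n$ be the probability that
two independent copies of it coincide. In particular, $h_0$ is the entropy of
$W(\cdot|0)$. Define
\[
 \sigma(W)=h_0-\sum_{n\ge0}\frac{1-\kappa_n}{2^{n+1}}.
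\]

\begin{theorem}\label{thm:lower}
We have $\sigma(W)>0$, and every sequence of binary linear codes that achieves
the capacity of $W$ satisfies $M(C)\ge2^{(\sigma(W)-o(1))N}$.
\end{theorem}

\begin{IEEEproof}
A $\cT_{n+1}$-orbit is an unordered pair of $\cT_n$-orbits. Forgetting the order
loses one bit exactly when the two differ, so
\begin{equation}\label{eq:recursion}
 h_{n+1}=2h_n-(1-\kappa_n).
\end{equation}
Thus $h_n/2^n$ decreases to $\sigma(W)$, and $(h_n-1)/2^n$ increases to it. The
law $W(\cdot|0)$ is not a point mass, and the orbit determines the number of
occurrences of each output symbol. Hence $h_n\to\infty$, and so $\sigma(W)>0$.

Let $Y\sim W^N(\cdot|0)$, and take $J$ from Theorem \ref{thm:structure}. Let
$\Gamma$ be the group induced on $J$, and let $P$ be a Sylow $2$-subgroup of
$\Gamma$. Then $P$ lies in a product of tree groups on a partition of $J$. So the
$P$-orbit of $Y_J$ has entropy at least $\sigma(W)|J|$. Each $\Gamma$-orbit is a
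union of at most $[\Gamma:P]=2^{o(N)}$ orbits of $P$. It follows that the
$\Aut(C)$-orbit of $Y$ has entropy at least $\sigma(W)N-o(N)$.

Call $y$ \emph{correct} if $0$ is its unique most likely codeword. This property
is invariant under $\Aut(C)$ and has probability $1-P_e(C,W)$. If $y$ is correct,
the unique most likely codeword for $c\cdot(gy)$ is $c$. So equivalent correct
vectors lie in the same $\Aut(C)$-orbit, and there are at most $M(C)$ correct
orbits. The entropy of the orbit of $Y$ is therefore at most
\[
 1+\log M(C)+P_e(C,W)\,N\log|\cY|.
\]
Comparing the two estimates proves the theorem.
\end{IEEEproof}

Positive rate and vanishing error probability alone would not suffice. Take a
binary $[\ell,\ell/2]$ code of distance at least $\ell/10$, which exists for
large even $\ell$ by the Gilbert--Varshamov bound. Let $C$ be the direct sum of
$2^\ell$ copies of it. On a BSC with $z=2\sqrt{p(1-p)}<2^{-15}$, the union bound
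gives $P_e\le2^{3\ell/2}z^{\ell/10}\to0$. Permuting the copies leaves at most
$(2^\ell+1)^{2^{\ell/2}}=2^{O(\sqrt{N\log N})}$ classes.

\section{Numerical Results}\label{sec:numerical}

Consider the BSC with crossover probability $0.11$, whose capacity is close to
$1/2$. The first terms of \eqref{eq:recursion} are as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$n$&0&1&2&3&4\\
\midrule
$h_n$&0.500&0.804&1.274&2.040&3.399\\
$\kappa_n$&0.804&0.666&0.492&0.319&0.157\\
\bottomrule
\end{tabular}
\end{center}
We have $\sigma=(h_4-1)/16+\sum_{n\ge4}\kappa_n2^{-n-1}$ and
$\kappa_{n+1}\le2\kappa_n^2$, so $0.15<\sigma<0.16$. For a capacity-achieving
linear code on this channel, the action of the codewords leaves about $2^{0.5N}$
classes. Automorphisms can lower this exponent by a positive amount, but they
cannot bring it down to $0.15$.

\section{Conclusion}\label{sec:conclusion}

On every symmetric B-DMC with capacity strictly between $0$ and $1$, a
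capacity-achieving linear code can have enough automorphisms to reduce its number
of equivalence classes exponentially. Such symmetry is essentially that of binary
trees, and exponentially many classes always remain. We have not determined the
best exponent: the saving $c'$ in our construction is very small and is far from
the limit given by Theorem \ref{thm:lower}. We also do not know whether an
exponential saving at capacity can be combined with efficient decoding on the
BSC, or with linear minimum distance.

\appendix

\begin{lemma}\label{lem:group}
Let $\mu\ge100$, and let $r\le\mu$ be an odd prime. Let $H$ be a finite
permutation group whose orbits have size at most $\mu^{3/2}$. Suppose that a
homomorphism $\psi$ maps $H$ onto $\prod_j\Alt(\Sigma_j)$, where the $\Sigma_j$
are disjoint sets of size at least $\mu$. Then $H$ contains at least
$\sum_j|\Sigma_j|/(2r)$ elements of order $r$ with disjoint supports.
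\end{lemma}

\begin{IEEEproof}
Replace $H$ by a minimal subgroup with the same image. Call the elements of the
sets $\Sigma_j$ \emph{labels}. Let $x$ be a point moved by $H$, with stabilizer
$H_x$. By minimality, $\psi(H_x)$ is a proper subgroup, and its index is at most
$\mu^{3/2}$. If it projected onto every factor, (G2) would make its index at
least $\lceil\mu\rceil!/2$. So some projection is proper, and by (G3) the group
$\psi(H_x)$ fixes a label. It cannot fix two, since its index would then be at
least $\mu(\mu-1)$.

Denote this label by $a(x)$. Then $a(hx)=\psi(h)a(x)$ for all $h\in H$. For a set
$T$ of labels, let $\Lambda_T$ be the set of moved points whose label lies in
$T$. Each nontrivial orbit maps onto some $\Sigma_j$ with fibers of equal size.
It therefore contains at most $\sqrt\mu$ points with any given label.

Let $T\subseteq\Sigma_j$ have size $\lfloor\sqrt\mu\rfloor+1$, and let $H^T$ be a
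minimal subgroup of $H$ with image $\Alt(T)$. If $H^T$ moves $x$, then the
stabilizer of $x$ in $H^T$ has a proper image. By (G3), the $H^T$-orbit of $x$
then has at least $|T|>\sqrt\mu$ points. These cannot all have the same label, so
$a(x)\in T$. Thus $H^T$ is supported in $\Lambda_T$.

Given distinct $a,b,c\in\Sigma_j$, choose two such sets $T\ni b$ and $T'\ni c$
with $T\cap T'=\{a\}$. Choose $g\in H^T$ and $h\in H^{T'}$ with $\psi(g)a=b$ and
$\psi(h)a=c$. If the supports of two permutations $g,h$ intersect in $X$, then
$ghg^{-1}h^{-1}$ is supported in $X\cup gX\cup hX$. Here
$X\subseteq\Lambda_{\{a\}}$, so the commutator is supported in
$\Lambda_{\{a,b,c\}}$. The supports of $\psi(g)$ and $\psi(h)$ meet exactly in
$a$, so the image of the commutator is a $3$-cycle on $\{a,b,c\}$.

It follows that, for every $r$-element set $T\subseteq\Sigma_j$, the elements of
$H$ supported in $\Lambda_T$ form a group whose image contains $\Alt(T)$. By
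Cauchy's theorem, this group has an element of order $r$. Each $\Sigma_j$
contains $\lfloor|\Sigma_j|/r\rfloor\ge|\Sigma_j|/(2r)$ disjoint sets of size
$r$, and disjoint sets of labels give disjoint sets $\Lambda_T$.
\end{IEEEproof}

\end{document}
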